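# Moving Affine Prices Can Lower the Regret of Gaussian-Process Configuration Tuning from $T^{1/2}$ to $T^{2/5}$, and No Further

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accordia tunes a recurring cloud job under time-varying prices and states the same $\tilde O(\sqrt T)$ regret bound as for fixed prices. We ask whether moving prices can make tuning strictly easier. In our model the configurations fill a $d$-dimensional box, the price is affine in the configuration, and the deadline does not bind. The job's speed is an unknown function, bounded below, in a sufficiently large ball of the squared exponential kernel's Hilbert space. It need not be concave.

Suppose all $d$ relative prices vary over a range $s\le1$, either as independent uniform quotes or as a slow reflected Gaussian random walk. Then the minimax regret is $\tilde\Theta(\min\{T^{1/2},(T/s)^{2/5}\})$ in every fixed dimension, and a small modification of Accordia's selection rule attains it without knowing $s$. No price sequence allows minimax regret below order $T^{2/5}$, even if it is announced in advance. Prices confined to a hyperplane still force order $\sqrt T$. For $d=1$ we determine the minimax regret of every price sequence up to logarithmic factors.

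## CCS CONCEPTS

• **Computer systems organization → Cloud computing**; • **Theory of computation** → *Regret bounds*.

## KEYWORDS

Cloud configuration, Spot prices, Gaussian-Process UCB, Minimax regret

## 1 INTRODUCTION

A recurring job gives its owner many chances to choose how much of each cloud resource to rent. Accordia [1] treats this choice as a bandit problem. It learns the speed $f(x)$ of configuration $x$ from noisy runs, forecasts the price $p_t(x)$, and maximizes an upper confidence bound (UCB) on the work per dollar $f(x)/p_t(x)$. Its analysis treats price movement as a nuisance, and concludes that accurate forecasts preserve the fixed-price bound $\tilde O(\sqrt T)$ over $T$ runs.

Yet a moving price also moves the best configuration, so a tuner that follows it tries new configurations for free. This raises the question studied here: **how much can the price path help, and which paths help?**

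There are three obstacles. Firstly, $f$ may be multi-modal, so the best configuration can stay at a corner and then jump. Secondly, a continuum of configurations has no gap between the best and second-best choice. Thirdly, prices that can be forecast move slowly, so a single run brings almost no fresh randomness.

We answer the question for affine prices $p_t(x)=1+q_t\cdot x$ on $[0,1]^d$, the squared exponential kernel and a non-binding deadline. The table shows the worst-case regret over the class of Section 3. The lower bounds need the norm bound of that class to exceed a fixed multiple of the minimum speed.

| Relative prices $q_t$ | Minimax regret | Theorems |
|---|---|---|
| Any sequence, quoted before each run | between $cT^{2/5}$ and $\tilde O(T^{1/2})$ | 4.1, 5.1 |
| Any such sequence within a hyperplane | $\tilde\Theta(T^{1/2})$ | 4.1, 5.1 |
| Any such sequence, $d=1$ | $\tilde\Theta(\rho_*^{-2})$ | 5.1 |
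| Uniform quotes or random walk of range $s$ | $\tilde\Theta(\min\{T^{1/2},(T/s)^{2/5}\})$ | 6.1 |

Here $\rho_*$ is the smallest radius $\rho$ of an interval containing $\rho^{-4}$ of the prices. A random walk with $s=1/\log T$ has, with high probability, the $o(T^{-1/2})$ forecast error that Accordia assumes. So the improvement to $T^{2/5}$ occurs in the price regime for which that system was designed.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm and its regret bound, Section 5 the lower bounds, and Section 6 the rates for random markets. Section 7 concludes.

## 2 RELATED WORK

CherryPick [5] applies Bayesian optimization to cloud configuration. Accordia [1] builds on GP-UCB [19] and its contextual version [13]. For the squared exponential kernel these UCB bounds are $\tilde O(\sqrt T)$. The lower bound of Scarlett et al. [18], recently sharpened by Iwazaki [11] and by Ma and Scarlett [15], leaves only logarithmic factors to gain for a fixed objective. These results do not distinguish between price paths.

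Diverse contexts are known to supply free exploration in parametric models [6, 12, 16]. The closest result we know is by Raghavan et al. [17]. They prove Bayesian regret $\tilde O(K^{2/3}T^{1/3})$ for LinUCB when each of $K$ actions has its features perturbed independently in every round. Hu et al. [10] obtain fast nonparametric rates for finitely many actions under a margin condition. Akhavan et al. [4] allow a continuum of actions, but their rates for noisy convex problems exceed $\sqrt T$. Our problem has a continuum of actions, an infinite-dimensional unknown and no margin assumption, and only $d$ numbers move.

Several ideas are borrowed. That a random linear term stabilizes a non-convex optimizer appears in Suggala and Netrapalli [20]. Dividing time by doublings of a determinant comes from [3]. Controlling derivatives away from an algebraic set is in the spirit of tame geometry [23]. Hard instances that agree near the optimal action are standard in dynamic pricing [9].

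## 3 ANALYTICAL MODEL

### 3.1 Online Selection under Moving Prices

The search space is $\mathcal X=[0,1]^d$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. The speed, which is the inverse of the completion time, belongs to
$$\mathcal F=\{f\in\mathcal H:\ \|f\|\le B,\ f\ge b\text{ on }\mathcal X\},\qquad b>0.$$

Run $t$ has price $p_t(x)=1+q_t\cdot x$, where $q_t\in\mathcal Q=[0,\Lambda]^d$ and $\Lambda\ge1$. Thus $q_t$ lists the resource prices relative to the smallest configuration. A common price factor lying between two positive constants would change only our constants.

Before run $t$ the tuner has a forecast $\bar q_t\in\mathcal Q$, with price function $\bar p_t$. It selects $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t\sim N(0,1)$ is independent of everything earlier. Prices and forecasts may depend on the past. Put
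$$\zeta_t=|\bar q_t-q_t|,\qquad E_T=1+\sum_{t\le T}\zeta_t^2.$$
The dynamic regret is
$$\mathrm{Reg}_T=\sum_{t\le T}r_t(x_t),\qquad r_t(x)=\max_{\mathcal X}\frac f{p_t}-\frac{f(x)}{p_t(x)}.$$

The letters $c,C$ denote positive constants depending only on $d,\ell,\Lambda,B,b$. The notation $\tilde O$ hides a factor $C(\log T)^C$, and $T$ is assumed sufficiently large.

**Remark 1.** *The objective, regret and kernel are those of [1]. That paper uses a Gaussian-process prior, a finite search space, general prices and a deadline constraint. We take the worst case over $\mathcal F$, a continuous search space and affine prices. The condition $f\ge b$ says that every configuration meets the deadline $1/b$.*

### 3.2 Concentration of a Price Sequence

A *hypersurface of degree $D$* is the real zero set of a nonzero polynomial of degree at most $D$. Define
$$M_D(\rho)=\max_Z\ \#\{t\le T:\operatorname{dist}(q_t,Z)\le\rho\},$$
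where $Z$ ranges over these hypersurfaces. This quantity does not depend on the order of the prices.

## 4 DESIGN DETAILS AND REGRET ANALYSIS

### 4.1 Insights

The usual analysis bounds the regret of a run by its confidence width $w_t$ and then uses $\sum_tw_t^2=\tilde O(1)$. We show that the regret is in fact $\tilde O(w_t^2/\rho^2)$, unless $q_t$ is within $\rho$ of one of a few hypersurfaces. Ordinary runs therefore cost $\tilde O(\rho^{-2})$ in total.

If prices are well spread, about $\rho T$ runs are exceptional, and they cost $\tilde O(\sqrt{\rho T})$. The two costs balance at $\rho=T^{-1/5}$.

### 4.2 Gaussian-Process UCB with a Boundary Margin

Write $\phi(x)=k(x,\cdot)$ and $V_t=\mathrm{Id}+\sum_{j\le t}\phi(x_j)\otimes\phi(x_j)$. The posterior mean and standard deviation are
$$\mu_t=V_t^{-1}\sum_{j\le t}y_j\phi(x_j),\qquad \sigma_t(x)=\|V_t^{-1/2}\phi(x)\|.$$
Let $\gamma_T$ be the largest possible value of $\frac12\log\det V_T$. It is $O((\log T)^{d+1})$ [19]. Set $\alpha=B+\sqrt{2\gamma_T+2\log T}$.

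**Algorithm 1.** For $t=1,\dots,T$:

1. Form $U_t=\mu_{t-1}+2\alpha\sigma_{t-1}$.
2. Let $\mathcal X_t$ consist of the $x\in\mathcal X$ such that, for each $i$, either $x_i\in\{0,1\}$ or $\min(x_i,1-x_i)\ge\frac12\sqrt{\sigma_{t-1}(x)}$.
3. Run a maximizer $x_t$ of $U_t/\bar p_t$ over $\mathcal X_t$, and update the posterior.

**Remark 2.** *Step 3 uses Accordia's acquisition function with a confidence multiplier suited to $\mathcal F$. Step 2 is new: a run that leaves a face of the box must leave it far enough to be informative.*

**Theorem 4.1.** *There is $D=\tilde O(1)$ such that, for every $f\in\mathcal F$ and all prices and forecasts, Algorithm 1 satisfies with probability at least $1-1/T$*
$$\mathrm{Reg}_T\le\tilde O\Big(\inf_{0<\rho\le1}\Big\{\frac{E_T}{\rho^2}+\sqrt{E_T\,M_D(\rho)}\Big\}\Big).$$

### 4.3 Proof of Theorem 4.1

First, we collect the standard estimates. The self-normalized inequality in Hilbert space ([2]; [21, Theorem 1]) gives, with probability at least $1-1/T$,
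$$\|V_t^{1/2}(\mu_t-f)\|\le\alpha\quad\text{for all }t\le T.\tag{1}$$
The rest of the proof is deterministic on this event. The excess $\eta_t=U_t-f$ satisfies
$$\alpha\sigma_{t-1}\le\eta_t\le3\alpha\sigma_{t-1},\qquad |\eta_t(x)-\eta_t(x')|\le3\alpha\|V_{t-1}^{-1/2}(\phi(x)-\phi(x'))\|.\tag{2}$$
Since $\mathrm{Id}\preceq V_{t-1}\preceq T\,\mathrm{Id}$, we have $T^{-1/2}\le\sigma_{t-1}\le1$. Put $w_t=\alpha\sigma_{t-1}(x_t)+\zeta_t$. The identity $\det V_T=\prod_t(1+\sigma_{t-1}^2(x_t))$ gives
$$\sum_tw_t^2=\tilde O(E_T).\tag{3}$$

Let $\tau=T^{-2}$. The map $\phi$ is entire, so a Taylor polynomial $\tilde\phi$ of degree $O(\log T)$ approximates it within $\tau$ in $C^2(\mathcal X)$. The degree of $\tilde\phi$ and the dimension of its span are both at most some $n=\tilde O(1)$.

The polynomial $F=\langle f,\tilde\phi\rangle$ satisfies $|F-f|\le B\tau$ and $F\ge b/2$ on $\mathcal X$. Fix a constant $L\ge1$ that bounds the Hessians of $f$ and $F$ there.

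Secondly, we check that the margin preserves optimism.

**Lemma 4.2.** *We have $\max(f/\bar p_t)-f(x_t)/\bar p_t(x_t)\le3\alpha\sigma_{t-1}(x_t)$. Hence $r_t(x_t)\le Cw_t$.*

*Proof.* Let $x^0$ maximize $f/\bar p_t$, with value $\bar\lambda$. For $z\in[0,\frac12]$, obtain $x^z$ by clamping into $[z,1-z]$ those coordinates of $x^0$ that lie in $(0,1)$. By continuity, some $z$ satisfies $z=\frac12\sqrt{\sigma_{t-1}(x^z)}$. Then $x^z\in\mathcal X_t$.

The function $f-\bar\lambda\bar p_t$ has maximum $0$ at $x^0$, so its derivatives in the clamped coordinates vanish there. Its value at $x^z$ is therefore at least
$$-Ldz^2/2=-Ld\,\sigma_{t-1}(x^z)/8\ge-\alpha\sigma_{t-1}(x^z).$$
By (2), $U_t(x^z)/\bar p_t(x^z)\ge\bar\lambda$, and so $U_t(x_t)/\bar p_t(x_t)\ge\bar\lambda$. Now apply (2) at $x_t$. Replacing $\bar p_t$ by $p_t$ costs at most $C\zeta_t$. □

Thirdly, we describe how the best configuration responds to prices. For $\theta\in\mathbb R^d$ let
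$$\Phi(\theta)=\max_{x\in\mathcal X}\{F(x)-\theta\cdot x\},$$
and let $\xi(\theta)$ be the lexicographically first maximizer. For $q\in\mathcal Q$ put
$$\lambda(q)=\max_x\frac{F(x)}{1+q\cdot x},\qquad \theta(q)=\lambda(q)q.$$
The map $q\mapsto\theta(q)$ is $C$-Lipschitz, and $\Phi(\theta(q))=\lambda(q)$. Thus
$$\Phi(\theta(q))+\theta(q)\cdot x-F(x)=(1+q\cdot x)\Big(\lambda(q)-\frac{F(x)}{1+q\cdot x}\Big).\tag{4}$$
In particular, $\xi(\theta(q))$ is optimal for $F$ at price $q$.

Fix $\rho\in(0,1]$ and set $\kappa=\rho/(\sqrt d\,\operatorname{arsinh}(2/\tau))$. The next lemma is proved in Appendix A.

**Lemma 4.3.** *Let $\psi:\mathcal X\to\mathbb R^n$ be a polynomial map of degree at most $n$ with $|\psi|\le2$. There is a hypersurface $Z$ of degree $D=\tilde O(1)$, determined by $F,\psi,\rho$, with the following property for a constant $C_1\ge1$. If $q\in\mathcal Q$, $\operatorname{dist}(q,Z)>C_1\rho$ and $\theta=\theta(q)$, then:*

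*(i) On the closed $\rho$-ball about $\theta$, the map $\xi$ is $C^1$ and stays in the relative interior of one face of $\mathcal X$. Let $I$ be the set of free coordinates of that face. On this ball $\nabla\Phi=-\xi$ and $\nabla^2_{II}\Phi\succeq L^{-1}\mathrm{Id}$.*

*(ii) If $|\theta'-\theta|\le\kappa$, $x=\xi(\theta')$ and $x^\circ=\xi(\theta)$, then*
$$|x-x^\circ|\le C\frac{|\theta'-\theta|}\kappa,\qquad|\psi(x)-\psi(x^\circ)|\le3\big(|\psi(x)|+\sqrt n\,\tau\big)\frac{|\theta'-\theta|}\kappa.$$

For run $t$, let $u=u(t)\le t-1$ be the first index with $\lfloor\log_2\det V_u\rfloor=\lfloor\log_2\det V_{t-1}\rfloor$. Only $\tilde O(1)$ values of $u$ occur. The eigenvalues of $V_u^{-1/2}V_{t-1}V_u^{-1/2}$ are at least $1$ and have product below $2$. Hence
$$V_u\preceq V_{t-1}\preceq2V_u.\tag{5}$$
Let $Z_u$ be the hypersurface of Lemma 4.3 for $\psi=V_u^{-1/2}\tilde\phi$, written in an orthonormal basis of its span.

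**Lemma 4.4.** *If $\operatorname{dist}(q_t,Z_{u(t)})>C_1\rho$, then $r_t(x_t)\le C\alpha w_t^2/\kappa^2$.*

*Proof.* Write $x=x_t$, $\sigma=\sigma_{t-1}(x)$, $w=w_t$, $\theta=\theta(q_t)$ and $\bar\theta=\theta(\bar q_t)$. By Lemma 4.2 we may assume $\alpha w\le c_0\kappa^2$, for a constant $c_0$ as small as we like. Define
$$\Gamma(\vartheta)=\Phi(\vartheta)+\vartheta\cdot x-F(x)\ge0.$$
On the $\rho$-ball about $\theta$ we have $\nabla\Gamma=x-\xi$. Lemma 4.2 and (4) give
$$\Gamma(\theta)\le Cw,\qquad\Gamma(\bar\theta)\le C\alpha\sigma.$$
Also $|\bar\theta-\theta|\le C\zeta_t\le\rho/2$.

*Step 1: $x$ lies in the optimal face.* For $i\notin I$, the coordinate $\xi_i$ is constantly $0$ or $1$ on the ball. Moving $\bar\theta$ by $\rho/2$ along axis $i$, in the appropriate direction, lowers $\Gamma$ by $\rho|x_i-\xi_i|/2$. Since $\Gamma\ge0$ and $\alpha^2\sigma\le c_0\rho^2$,
$$|x_i-\xi_i|\le C\alpha\sigma/\rho<\tfrac12\sqrt\sigma.\tag{6}$$
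As $x\in\mathcal X_t$, this forces $x_i=\xi_i$.

*Step 2: $x$ is exactly optimal at a nearby slope.* Minimize $\Gamma$ over the points within $\kappa$ of $\theta$ that differ from $\theta$ only in the coordinates $I$. Call the minimizer $\theta'$. Strong convexity and $\Gamma(\theta')\ge0$ give
$$|\theta'-\theta|^2\le2L\,\Gamma(\theta)<\kappa^2.\tag{7}$$
The minimum is therefore interior, and $\nabla_I\Gamma(\theta')=0$. With Step 1, this shows that $x=\xi(\theta')$.

*Step 3: the optimum is a candidate.* Let $x^\circ=\xi(\theta)$. By (5), $|\psi(x)|+\sqrt n\,\tau\le C\sigma$. Lemma 4.3(ii) and (5) then yield
$$\|V_{t-1}^{-1/2}(\phi(x)-\phi(x^\circ))\|\le C\sigma\,|\theta'-\theta|/\kappa+2\tau.\tag{8}$$
In particular, $\sigma_{t-1}(x^\circ)\le C\sigma\le Cc_0\rho^2$. For $i\in I$ we have $0<\xi_i<1$ and $\partial_i\xi_i\le-1/L$ throughout the ball, so $x_i^\circ\in[\rho/L,1-\rho/L]$. Hence $x^\circ\in\mathcal X_t$.

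*Step 4: comparison.* Let
$$G=\frac{U_t}{\bar p_t}-\frac f{p_t}=\frac{\eta_t}{\bar p_t}+f\Big(\frac1{\bar p_t}-\frac1{p_t}\Big).$$
The algorithm preferred $x$ to $x^\circ$, so (4) gives $\Gamma(\theta)/p_t(x)\le G(x)-G(x^\circ)+C\tau$. The last term of $G$ is $C\zeta_t$-Lipschitz, and therefore
$$G(x)-G(x^\circ)\le|\eta_t(x)-\eta_t(x^\circ)|+C\big(\eta_t(x)+\zeta_t\big)|x-x^\circ|.$$
Insert (2), (8) and Lemma 4.3(ii). Then use (7) and $\alpha\tau\le w^2$ to obtain
$$\Gamma(\theta)\le Cw\frac{|\theta'-\theta|}\kappa+C\alpha\tau\le\frac{Cw}\kappa\sqrt{\Gamma(\theta)}+Cw^2.$$
Thus $\Gamma(\theta)\le Cw^2/\kappa^2$. By (4), $r_t(x)\le\Gamma(\theta)+C\tau$, which proves the lemma. □

Finally, let $N(\rho)$ count the runs with $\operatorname{dist}(q_t,Z_{u(t)})\le C_1\rho$. Apply Lemma 4.2 and Cauchy–Schwarz to these runs, and Lemma 4.4 to the others. By (3),
$$\mathrm{Reg}_T\le\tilde O\big(E_T/\rho^2+\sqrt{E_T\,N(\rho)}\big).\tag{9}$$
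There are $\tilde O(1)$ hypersurfaces $Z_u$, so $N(\rho)\le\tilde O(M_D(C_1\rho))$. Replacing $\rho$ by $\rho/C_1$ proves Theorem 4.1. □

## 5 LIMITS ON THE BENEFIT OF MOVING PRICES

For a fixed price sequence, let $R^*=\inf\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}_T$. The infimum is over algorithms that know the whole sequence in advance. Define
$$m(\rho)=\max_a\#\{t:|q_{t,1}-a|\le\rho\},\qquad\rho_*=\inf\{\rho>0:\rho^4m(\rho)\ge1\}.$$

**Theorem 5.1.** *There is $R_0=R_0(d,\ell,\Lambda)$ such that, if $B/b\ge R_0$, the following hold for every price sequence.*

*(a) $R^*\ge c\rho_*^{-2}\ge c'T^{2/5}$.*

*(b) If $d=1$, then $R^*=\tilde\Theta(\rho_*^{-2})$.*

*(c) If all $q_t$ lie in one affine hyperplane, then $R^*\ge c\sqrt T$.*

**Remark 3.** *Part (c) covers fixed prices. It also covers pure per-resource billing. If resource $i$ is held in amount $l_i+x_i$ with $l_i>0$, and nothing else is charged, then $\sum_il_iq_{t,i}=1$ however the resource prices move.*

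Consider two instances $f_\pm=f\pm\rho h\in\mathcal F$ with $\|h\|\le C$ and $\rho\le1$. Write $r_t^\pm$ for their regret functions. We call the pair *hard for the sets of runs* $S\subseteq S'$ if two conditions hold.

- **(H1)** For each $t\in S$ there are a maximizer $x^\circ$ of $f/p_t$ and a unit vector $v$ such that $x^\circ\pm cv\in\mathcal X$ and $\partial_v(h/p_t)(x^\circ)\ge c$.
- **(H2)** For all $t$ and $x$, we have $h(x)^2\le C\big(r_t^+(x)+\rho^2\mathbf 1_{t\in S'}\big)$.

**Lemma 5.2.** *If the pair is hard, $|S|\ge c\rho^{-4}$ and $|S'|\le C\rho^{-4}$, then the expected regrets $R_\pm$ of any algorithm satisfy $R_++R_-\ge c'\rho^{-2}$.*

*Proof.* For $t\in S$, evaluate $f_\pm/p_t$ at $x^\circ\pm\varepsilon v$. By (H1),
$$\max\frac{f_+}{p_t}+\max\frac{f_-}{p_t}\ge2\max\frac f{p_t}+c\rho\varepsilon-C\varepsilon^2.$$
Taking $\varepsilon$ to be a small multiple of $\rho$ gives $r_t^+(x)+r_t^-(x)\ge c_1\rho^2$ for every $x$.

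We may assume $R_+\le\rho^{-2}$. By (H2), the laws $P_\pm$ of the interaction satisfy
$$\mathrm{KL}(P_+\|P_-)=2\rho^2\sum_t\mathbb E_+h(x_t)^2\le C\rho^2(R_++\rho^2|S'|)\le C.$$
Let $A$ be the event $\sum_{t\in S}r_t^+(x_t)\ge c_1\rho^2|S|/2$. On $A^c$ the same inequality holds for $r_t^-$. The Bretagnolle–Huber inequality $P_+(A)+P_-(A^c)\ge\frac12e^{-\mathrm{KL}}$ [14, Theorem 14.2] gives $R_++R_-\ge c\rho^2|S|$. □

The next lemma is proved in Appendix B.

**Lemma 5.3.** *Let $B/b\ge R_0$ and let $\rho$ be sufficiently small.*

*(a) For each $a\in[0,\Lambda]$ there is a pair, not depending on the prices, that is hard for $S=\{t:|q_{t,1}-a|\le\rho\}$ and $S'=\{t:|q_{t,1}-a|\le C_2\rho\}$, where $C_2$ is a constant.*

*(b) If the prices lie in a hyperplane, there is a pair that is hard for $S=S'=\{1,\dots,T\}$.*

*Proof of Theorem 5.1.* The function $m$ is nondecreasing and satisfies $m(2\rho)\le2m(\rho)$. For $\rho\le1$, the pigeonhole principle gives $c\rho T\le m(\rho)\le T$. Hence $T^{-1/4}\le\rho_*\le CT^{-1/5}$, and
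$$m(\rho_*)\ge\tfrac12m(2\rho_*)\ge c\rho_*^{-4},\qquad m(C_2\rho_*)\le Cm(\rho_*/2)\le C\rho_*^{-4}.$$
Lemmas 5.3(a) and 5.2, with $a$ attaining $m(\rho_*)$, prove (a).

For $d=1$ a hypersurface has at most $D$ points, so $M_D\le Dm$. Theorem 4.1 with $\bar q_t=q_t$ and $\rho=\rho_*$ then proves (b).

Part (c) follows from Lemmas 5.3(b) and 5.2 with $\rho=T^{-1/4}$. □

## 6 RANDOM MARKETS

Fix a range $s\in(0,1]$, which may depend on $T$. We consider two markets, both independent of the tuner and of the noise.

**Independent quotes.** The $q_t$ are independent and uniform on an axis-parallel cube in $\mathcal Q$ with side $s$ and centre $q_0$. The quote is seen before the run, so $\bar q_t=q_t$.

**Slow random walk.** The coordinates of $q_t$ are independent Brownian motions, started at $q_0\in\mathcal Q$, reflected in $[0,\Lambda]$ and sampled at integer times. Each has variance $s^2/T$ per run. The forecast is the last price, $\bar q_t=q_{t-1}$.

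**Theorem 6.1.** *In both markets, Algorithm 1 satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}_T=\tilde O\big(\min\{T^{1/2},(T/s)^{2/5}\}\big).$$
*For independent quotes this also holds without the margin, that is, with $\mathcal X_t=\mathcal X$.*

*If $B/b\ge R_0$, then in both markets every algorithm has worst-case expected regret at least $c\min\{T^{1/2},(T/s)^{2/5}\}$, even if it sees all prices in advance.*

*Proof.* First, we bound the time spent near a hypersurface $Z$ of degree $D$. Inside any ball of radius $R$, the $\rho$-neighbourhood of $Z$ has volume at most $CD\rho R^{d-1}$ ([22]; [7, Theorem 1.1]).

Given the history through run $u$, the density of $q_{u+j}$ at $q$ is at most
$$Cv_j^{-d}\exp(-|q-q_u|^2/4v_j^2).$$
Here $v_j=s$ for independent quotes. For the walk, $v_j=s\sqrt{j/T}$, and the bound follows from the method of images.

Summing over balls of radii $v_j,2v_j,\dots$ shows that $q_{u+j}$ is within $\rho$ of $Z$ with probability at most $CD\rho/v_j$. Since $\sum_{j\le T}1/v_j\le2T/s$,
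$$\mathbb E\big[\#\{u<t\le T:\operatorname{dist}(q_t,Z)\le\rho\}\ \big|\ \text{history through }u\big]\le CD\rho T/s.\tag{10}$$

Secondly, we prove the upper bound. The first index $u$ at which $\lfloor\log_2\det V_u\rfloor$ takes a given value is a stopping time, and $Z_u$ is determined at that time. So (10) gives $\mathbb EN(\rho)=\tilde O(\rho T/s)$.

Gaussian tails give $E_T\le C\log T$ with probability at least $1-1/T$. The failure events contribute $O(1)$ to the expected regret. By (9),
$$\mathbb E\,\mathrm{Reg}_T=\tilde O\big(\rho^{-2}+\sqrt{\min\{T,\rho T/s\}}\big).$$
Take $\rho=1$ or $\rho=(s/T)^{1/5}$. Appendix C removes the margin for independent quotes.

Finally, we prove the lower bound. Put $s'=\max\{s,T^{-1/4}\}$ and $\rho=(s'/T)^{1/5}$, so that $\rho\le s'$. Use the pair of Lemma 5.3(a) with $a=q_{0,1}$.

Each run belongs to $S$ with probability at least $c\rho/s'$. For the walk, this uses that reflection does not increase the distance from $a$. Hence $\mathbb E|S|\ge c\rho^{-4}$.

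By (10), the conditional expected number of later runs in $S'$ is always at most $\min\{T,C\rho T/s\}\le C\rho^{-4}$. Therefore $\mathbb E|S|^2\le\mathbb E|S'|^2\le C\rho^{-8}$.

The Paley–Zygmund and Markov inequalities now show that $|S|\ge c\rho^{-4}$ and $|S'|\le C\rho^{-4}$ hold together with probability at least $c$. Apply Lemma 5.2 conditionally on the prices, and note that $\rho^{-2}=\min\{T^{1/2},(T/s)^{2/5}\}$. □

## 7 CONCLUSION

With affine prices, the squared exponential kernel and a non-binding deadline, price movement can lower the worst-case regret exponent from $1/2$ to $2/5$, and no price sequence lowers it further. In the two random markets, the gain begins once the range exceeds about $T^{-1/4}$.

For $d\ge2$ our bounds match for these markets and for prices in a hyperplane, but we do not characterize every sequence. The hidden powers of $\log T$ come partly from quantifier elimination and may grow quickly with $d$. The results are asymptotic, and we make no claim about savings over a few dozen runs.

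## A PROOF OF LEMMA 4.3

We use the following facts about semi-algebraic sets [8, Chapters 5 and 14].

- A semi-algebraic map on $\mathbb R^d$ is $C^1$ outside a closed set of dimension less than $d$.
- The boundary of a semi-algebraic subset of $\mathbb R^d$ has dimension less than $d$. Semi-algebraic maps do not increase dimension.
- A first-order formula with a bounded number of variables and of polynomials, each of degree $O(n)$, has a quantifier-free equivalent with $n^{O(1)}$ polynomials of degree $n^{O(1)}$. The bounds do not depend on the coefficients.

If a set with such a description has empty interior, it lies in the zero set of the product of the nonzero polynomials in the description. Indeed, all their signs are locally constant elsewhere.

**The exceptional set.** Let $\Omega$ be the set of points near which $\xi$ is $C^1$, and let $K_0=\operatorname{arsinh}(2/\tau)$. Let $P$ range over the components of $\psi$ and the coordinate functions $x_1,\dots,x_d$. Define
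$$A_{P,i}=\Big\{\vartheta\in\Omega:\ |\partial_i(P\circ\xi)|>\frac{K_0}\rho\sqrt{(P\circ\xi)^2+\tau^2}\Big\}.$$
Let $\Sigma$ be the union of $\Omega^c$ and the boundaries of the sets $\{\xi_i=0\}$, $\{\xi_i=1\}$ and $A_{P,i}$.

Each of these $O(n)$ pieces has dimension less than $d$. Maximizers, derivatives and boundaries can be expressed by first-order formulas whose length depends only on $d$, so each piece has a formula of the kind above. Both properties pass to its image under $\chi(\vartheta)=\vartheta/\Phi(\vartheta)$. Hence $\chi(\Sigma)$ lies in a hypersurface $Z$ of degree $n^{O(1)}=\tilde O(1)$.

The function $\Phi$ is $\sqrt d$-Lipschitz and $\Phi\ge F(0)\ge b/2$. So $\chi$ is $C_1$-Lipschitz on the closed unit neighbourhood of $\theta(\mathcal Q)$. Also $\chi(\theta(q))=q$.

Thus, if $\operatorname{dist}(q,Z)>C_1\rho$, the closed $\rho$-ball $\mathcal B$ about $\theta(q)$ misses $\Sigma$. Being connected, $\mathcal B$ is contained in or disjoint from each of the sets $\{\xi_i=0\}$, $\{\xi_i=1\}$ and $A_{P,i}$.

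**Proof of (i).** The assertions about smoothness and the face follow at once. The vector $-\xi$ is a continuous subgradient of the convex function $\Phi$ near $\mathcal B$. Hence $\nabla\Phi=-\xi$ and $\nabla^2\Phi\succeq0$.

Differentiating the optimality condition $\nabla_IF(\xi(\vartheta))=\vartheta_I$ gives
$$(-\nabla^2_{II}F)\,\nabla^2_{II}\Phi=\mathrm{Id}.$$
Since $\|\nabla^2F\|\le L$, we get $\nabla^2_{II}\Phi\succeq L^{-1}\mathrm{Id}$.

**Proof of (ii).** Suppose $\mathcal B\subseteq A_{P,i}$. Along the diameter parallel to axis $i$, the function $\operatorname{arsinh}(P\circ\xi/\tau)$ would have a continuous derivative of absolute value above $K_0/\rho$. It would therefore change by more than $2K_0$, contradicting $|P|\le2$. So $\mathcal B$ misses every $A_{P,i}$.

For the coordinate functions this gives $\|\nabla\xi\|\le C/\kappa$, which is the first inequality.

For the second, put $W=(|\psi\circ\xi|^2+n\tau^2)^{1/2}$. Summing squares over the components of $\psi$ gives $\|\nabla(\psi\circ\xi)\|\le W/\kappa$. Hence $\log W$ is $(1/\kappa)$-Lipschitz on $\mathcal B$, and $W\le3W(\theta')$ on the segment from $\theta'$ to $\theta$. Integrating along this segment finishes the proof. □

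## B PROOF OF LEMMA 5.3

Let $g(x)=\exp(-|x|^2/2\ell^2)$. Expanding $k(x,x')=g(x)g(x')e^{x\cdot x'/\ell^2}$ in a power series shows that $\mathcal H$ contains every polynomial times $g$.

We construct pairs with $\|f_\pm\|\le B_0$ and $f_\pm\ge b_0$, where $B_0$ and $b_0>0$ depend only on $d,\ell,\Lambda$. Multiplying by $b/b_0$ puts them in $\mathcal F$ whenever $B/b\ge R_0:=B_0/b_0$.

**Part (a).** The construction makes an interior configuration worthwhile only in a thin band of prices. At other prices the optimum is a corner, where the two instances agree.

Take $d=1$ first, and write $\omega=x(1-x)$ and $z=x-\frac12$. Let $g_0=g(1)$.

For $j=0,1$, let $H_j$ be the cubic Hermite interpolant of $x^j/g$ at the nodes $0,\frac12,\frac12,1$. The function $(x^j/g-H_j)/(\omega z^2)$ is continuous on $[0,1]$. Approximate it by a polynomial $Q_j$ within $g_0/(2+2\Lambda)$, and put $e_j=g\,(H_j+\omega z^2Q_j)$.

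Then $f_0=e_0+ae_1-g\omega z^2$ has bounded norm in $\mathcal H$, and
$$f_0=1+ax-\beta(x)\,\omega z^2,\qquad g_0/2\le\beta\le3/2.$$
With $A_0=8/g_0$, set
$$f=f_0+A_0\rho\,g\omega,\qquad h=g\omega z.$$
Note that $f_\pm\ge\frac12$.

Fix a price $p=1+qx$ and $j\in\{0,1\}$. Let $\lambda$ and $r$ be the optimal ratio and regret function of the instance $f+j\rho h$. Then
$$p\,r=\beta\omega z^2+J,\qquad J=\lambda p-(1+ax)-\rho g\omega(A_0+jz).\tag{11}$$
The better endpoint has ratio $\lambda_e=\max\{1,\frac{1+a}{1+q}\}\le\lambda$. The function $\lambda_ep-(1+ax)$ equals $(q-a)x$ if $q\ge a$, and equals $(a-q)(1-x)/(1+q)$ otherwise. So
$$\frac{|q-a|\,\omega}{1+\Lambda}\le\lambda_ep-(1+ax)\le|q-a|.\tag{12}$$
Let $C_2=(1+\Lambda)(A_0+1)$.

If $|q-a|>C_2\rho$, then (12) gives $J\ge0$. Hence $h^2\le\omega z^2\le Cr$.

If $|q-a|\le C_2\rho$, then $\lambda=1+O(\rho)$, so $J$ is $C\rho$-Lipschitz. Since $r\ge0$, (11) gives $J\ge0$ at $0,\frac12,1$. The distance from $x$ to these three points is at most $C\omega|z|$. Therefore
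$$p\,r\ge\omega\,(cz^2-C\rho|z|)\ge\tfrac c2\,\omega z^2-C\rho^2.\tag{13}$$
With $j=1$, the two cases prove (H2).

For (H1), let $j=0$ and $|q-a|\le\rho$. By (12),
$$f(\tfrac12)-\lambda_ep(\tfrac12)\ge A_0\rho g_0/4-\rho>0.$$
So a maximizer $x^\circ$ is not an endpoint. Since $r(x^\circ)=0$, (13) gives $|x^\circ-\frac12|\le C\rho$. Finally, $(h/p)'(\frac12)=g(\frac12)/(4p(\frac12))\ge c$. This proves (H1) for small $\rho$.

For $d\ge2$, multiply $f$ and $h$ by $\exp(-\sum_{i\ge2}x_i^2/2\ell^2)$. Setting $x_2,\dots,x_d$ to zero does not decrease any of $f/p_t$, $f_\pm/p_t$ and $|h|$. So (H1) and (H2) follow from the one-dimensional case.

**Part (b).** Write the hyperplane as $\nu_0+\nu\cdot q=0$, with $\nu_0^2+|\nu|^2=1$. Let $x_c$ be the centre of $\mathcal X$ and let $A_1$ be a large constant. Polynomials are dense in $C^2(\mathcal X)$, so we can choose a positive $f$, equal to a polynomial times $g$, with $\log f$ within $1$ of $-A_1|x-x_c|^2$ in $C^2$.

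For every $q\in\mathcal Q$, the function $\log(f/p)$ then has Hessian at most $-\mathrm{Id}$, and inward derivative at least $1$ on every facet. Its maximizer $x^\circ$ is therefore at distance at least $c$ from the boundary. Moreover $r(x)\ge c|x-x^\circ|^2$, and at $x^\circ$ we have $\nabla^2f=p\,\nabla^2(f/p)\preceq-c\,\mathrm{Id}$.

Define
$$h=\nu_0(f-x\cdot\nabla f)+\nu\cdot\nabla f.$$
This is a polynomial times $g$, with bounded norm. At $x^\circ$ we have $\nabla f=\lambda q$ and $f-x\cdot\nabla f=\lambda$, where $\lambda$ is the optimal ratio. So $h(x^\circ)=0$ whenever $q$ lies in the hyperplane.

Next, $\nabla h(x^\circ)=\nabla^2f(x^\circ)\,\nu'$ with $\nu'=\nu-\nu_0x^\circ$. Since $\nu'\cdot q=-\nu_0\,p(x^\circ)$, both $|\nu_0|$ and $|\nu|$ are at most $C|\nu'|$. Thus $|\nu'|\ge c$, and (H1) holds.

Finally, comparison with $x^\circ$ gives $r^+(x)\ge r(x)-\rho|h(x)|$. Hence
$$h(x)^2\le C|x-x^\circ|^2\le Cr^+(x)+C\rho|h(x)|,$$
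which implies (H2). □

## C REMOVING THE MARGIN FOR INDEPENDENT QUOTES

Let $\mathcal X_t=\mathcal X$. Lemma 4.2 is then immediate and gives the bound $\tilde O(\sqrt T)$. For the other bound, take $\rho=(s/T)^{1/5}<1$.

The proof of Lemma 4.4 needs the margin only after (6), and (6) implies $|x_i-\xi_i|\le\rho$. So (9) remains valid if $N(\rho)$ also counts the runs in which some coordinate of $x_t$ lies in $Y=(0,\rho]\cup[1-\rho,1)$. It suffices to show that this has probability $\tilde O(\rho/s)$, given any past for which (1) holds at time $t-1$.

Given such a past, $b\le U_t\le\tilde O(1)$. Also $U_t$ is the pointwise maximum of the functions $\mu_{t-1}+2\alpha V_{t-1}^{-1/2}v$ with $\|v\|\le1$. Their Hessians are bounded by some $L'=\tilde O(1)$.

Let $\Psi(\vartheta)=\max_x\{U_t(x)-\vartheta\cdot x\}$. As in (4), $x_t$ attains this maximum at $\vartheta=q_t\max(U_t/p_t)$. The map $q_t\mapsto\vartheta$ and its inverse $\vartheta\mapsto\vartheta/\Psi(\vartheta)$ are both $\tilde O(1)$-Lipschitz.

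Restrict $\Psi$ to a line parallel to axis $i$. It is convex, so it is twice differentiable almost everywhere. At such a point every maximizer $x$ has $x_i=-\Psi'$.

Suppose $0<x_i<1$, and take a function from the family above that touches $U_t$ at $x$. Its $i$-th derivative at $x$ is $\vartheta_i$. Evaluating it at $x-\delta\mathbf e_i/L'$ gives, for small $|\delta|$,
$$\Psi(\vartheta+\delta\mathbf e_i)\ge\Psi(\vartheta)-\delta x_i+\delta^2/2L'.$$
Thus $\Psi''\ge1/L'$ there. Since $\Psi'$ is monotone, the points with a maximizer satisfying $x_i\in Y$ have total length at most $2L'\rho$ on each line.

The image of the price cube has diameter $\tilde O(s)$, so these points occupy volume $\tilde O(\rho s^{d-1})$ in it. Mapping back, summing over $i$ and dividing by $s^d$ gives probability $\tilde O(\rho/s)$. □
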